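# Stable Filtering with Moving Sensors: the Trade-off between Number and Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filters based on an evolving $n$-dimensional approximation space move their sensors to keep an inf-sup constant $\beta$ away from zero. We ask how many sensors this takes under a speed limit $\Lambda$. We work on the torus with local averages of width $\sigma$, where $N=\sigma^{-d}\ge Cn$. The spaces are assumed to be resolved by the sensors, and their measured energy travels at speed at most one. For $\Lambda\ge C\log^6N$, we prove that the worst-case number of sensors needed to keep $\beta^2$ above a small fixed multiple of $n/N$ at all times is of order
$$n\Big(1+\frac{\log(N/n)}{\log\Lambda}\Big).$$
The upper bound is attained by a deterministic causal strategy, and the lower bound holds even if the evolution is known in advance. At bounded speed, deterministic causal strategies need a power of $N$ sensors, already for $n=1$. The same results hold for Hamiltonian symmetric hyperbolic systems with variable coefficients, when each sensor records a patch. The main tool is a dimension-free perturbation bound for the smallest root of a mixed characteristic polynomial. The strategy is not shown to be computationally efficient.

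## 1 Introduction

Waves and other transport-dominated states are poorly captured by a fixed reduced space and fixed sensors. Mula, Pagliantini and Vismara [1, 2] therefore let both evolve. Their error bounds contain the inverse of a stability constant $\beta$, which they increase by gradient ascent in the sensor positions. This works well in their experiments, but no lower bound on $\beta$ is proved. It is not clear that any motion of a few sensors could provide one: good configurations at nearby times may be far apart, and a sensor in transit may see nothing. This paper determines, for all sensor speeds above a polylogarithmic threshold, how many sensors such a guarantee requires.

Section 1.1 formulates the problem and Section 1.2 describes the idea of the solution. The results are stated in Section 1.3 and compared with the literature in Section 1.4.

### 1.1 The sensor motion problem

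Let $D=\mathbb R^d/\mathbb Z^d$ and $H=L^2(D;\mathbb C^\nu)$. Under the identification $u=u^q+iu^p$, the spaces spanned by orthosymplectic bases of $2n$ functions in [1] are exactly the complex subspaces $H_n\subset H$ of dimension $n$.

Fix a Lipschitz function $g\ge0$ with integral one, supported in the unit ball. For $\sigma\le1/4$ let $g_\sigma=\sigma^{-d}g(\cdot/\sigma)$. A sensor at $x$ measures $\ell_x(u)=(g_\sigma*u)(x)\in\mathbb C^\nu$. Sensors at $x_1,\dots,x_m$, which may coincide, define the observation space $W=\sum_ig_\sigma(x_i-\cdot)\mathbb C^\nu$ and the stability constant
$$\beta(H_n,W)=\inf_{u\in H_n\setminus\{0\}}\frac{\|P_Wu\|}{\|u\|}.$$
This constant governs the worst-case reconstruction error [4, 5]. We write
$$N=\sigma^{-d},\qquad K=N/n,\qquad h=1/\lceil n^{1/d}\rceil .$$
Positive constants $c,C$ depend only on $d$ and $g$, and may change from line to line.

**Task and assumptions.** A curve $(H_n(t))_{t\ge0}$ is *admissible* if there is a continuous family of linear isomorphisms $V(t):\mathbb C^n\to H_n(t)$ with the following properties. For every $y\in\mathbb C^n$, the measured energy $e_y(t,x)=|\ell_x(V(t)y)|^2$ satisfies:

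- **(A1) Resolution.** $\int_De_y(t,x)\,dx=|y|^2$ and $\|V(t)y\|\le2|y|$.
- **(A2) Unit speed.** $\partial_te_y+\operatorname{div}F_y=0$ in distributions, for a vector field with $|F_y|\le e_y+|y|^2$.

Given $\alpha>0$, the task is to find $\Lambda$-Lipschitz trajectories $x_1(t),\dots,x_m(t)$, with free initial positions, such that
$$\beta(H_n(t),W(t))^2\ge\alpha\,n/N\qquad\text{for all }t\ge0.\tag{1}$$

If $H_n$ contains a nonzero constant, then $\beta^2\le Cm/N$. So $n/N$ is the best order that $O(n)$ sensors can guarantee, even for a static space.

A *causal strategy* is a deterministic rule for which the positions at time $t$ depend only on $(H_n(s))_{s\le t}$. Let $m_{\rm causal}$ be the least $m$ for which some causal strategy achieves (1) for every admissible curve. Define $m_{\rm off}\le m_{\rm causal}$ in the same way, but allow the trajectories to depend on the whole curve.

The model for (A2) is the Hamiltonian system
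$$\partial_tu+\sum_{a=1}^d\Big(S_a\partial_au+\tfrac12(\partial_aS_a)u\Big)=iS_0u,\qquad\Big\|\sum_{a=1}^d\xi_aS_a\Big\|\le|\xi|\quad(\xi\in\mathbb R^d).\tag{2}$$
Here the matrices $S_a(t,x)$ are Hermitian, smooth in $x$ and piecewise smooth in $t$. This class includes transport, acoustic, Maxwell and Dirac equations. The density $|u|^2$ is conserved, with flux $(u^*S_au)_a$ of length at most $|u|^2$. If the coefficients do not depend on $x$, the flow commutes with convolution. Every initial space satisfying (A1) then generates an admissible curve.

**Remark.** Assumption (A2) mainly fixes the unit of speed. If $V$ is any $C^1$ family satisfying (A1), then $\partial_te_y$ is bounded and has mean zero. Hence $F_y=-\nabla\Delta^{-1}\partial_te_y$ is bounded by a time-dependent multiple of $|y|^2$, and the curve becomes admissible after a change of time. Thus $\Lambda$ is the ratio between the speed of the sensors and that of the space. The latter may be large for a general curve.

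### 1.2 Main strategy

Energy averaged over a region of size $r$ changes little in a time much shorter than $r$. We therefore give each sensor a hierarchy of $J$ positions, from coarse to fine, and revise the coarse ones rarely.

The quality of a team of $O(n)$ sensors is measured by the smallest root of a mixed characteristic polynomial. Interlacing lets us pass from one scale to the next with no loss in this root. A perturbation bound controls the loss between revisions.

A team is unusable while it travels to revised positions. We stagger the revisions of $J+1$ teams so that each scale disturbs at most one team at a time. One team is then always in place.

### 1.3 Contributions and outline of the paper

**Theorem 1.** *There are constants $\alpha_0\in(0,1)$ and $c,C>0$, depending only on $d$ and $g$, such that the following holds whenever $N\ge Cn$, $0<\alpha\le\alpha_0$ and $\Lambda\ge2$.*

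*(a) If $\Lambda\ge C\log^6N$, then*
$$m_{\rm causal}\le Cn\Big(1+\frac{\log K}{\log\Lambda}\Big).$$

*(b) For every $\Lambda\ge2$,*
$$m_{\rm off}\ge cn\Big(1+\frac{\log K}{\log(\alpha^{-1}\Lambda\log K)}\Big).$$

*(c) If $n=1$, then $m_{\rm causal}\ge c\,\alpha\,N^{c/\Lambda}$.*

For fixed $\alpha$ and $\Lambda\ge C\log^6N$, parts (a) and (b) match. In this range, knowing the future saves at most a constant factor, and $O(n)$ sensors suffice exactly when $\Lambda$ is at least a fixed power of $K$.

Part (c) shows that (a) fails for $n=1$ unless $\Lambda\gtrsim\log N/\log\log N$. It applies to every deterministic causal rule, including gradient ascent with a speed limit.

Variable coefficients can be treated without a resolution assumption if each sensor records the state on a patch.

**Theorem 2.** *Replace $W$ by the space of all functions supported in $\bigcup_iB(x_i,\sigma)$. Replace the admissible curves by the evolutions of arbitrary $n$-dimensional subspaces under arbitrary systems (2). Then Theorem 1 remains true.*

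Section 2 proves the perturbation bound, and Section 3 constructs the sensor motion. Section 4 derives the upper bounds and a reconstruction estimate that is uniform in time. Section 5 proves the lower bounds, and Section 6 lists what remains open. Appendix A contains a barrier computation.

### 1.4 Connections and novelties with respect to earlier works

- **Dynamical sensor placement.** Moving sensors to maximize $\beta$ was proposed in [2] and developed in [1, 3]. These works bound the error in terms of $\beta$ but do not bound $\beta$ along the motion. Yin and Schaposnik [6] bound the displacement of a D-optimal design under a margin condition, and show that optimal designs can jump. We know of no earlier bounds of the type in Theorem 1.

- **Static sampling.** For a fixed space, $O(n)$ point samples give a lower frame bound [7, 8, 9]. Our normalization by the local trace is a form of the Christoffel weighting of [10]. Theorem 1 quantifies what a speed limit adds to this static count.

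- **Moving observation regions.** Observability from moving sets is studied in [11, 12], with speed constraints in [12]. Those inequalities integrate the observations in time, whereas (1) holds at every instant.

- **Interlacing polynomials.** Mixed characteristic polynomials, selection by interlacing and the multivariate barrier method are due to Marcus, Spielman and Srivastava [13]. We use the version for arbitrary rank of Brändén [14], who also credits M. Cohen. Bownik [15] studies perturbations of the largest root. The new ingredients here are the perturbation bound for the smallest root, its use across scales and in time, and the lower bounds.

## 2 The smallest root of a mixed characteristic polynomial

### 2.1 Definition

All matrices in this section are Hermitian of size $n$, and $\partial_B$ denotes the derivative in the direction of the matrix $B$. For a tuple $A=(A_1,\dots,A_k)$ of positive semidefinite matrices and $w\in\mathbb R^k$, set
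$$P_A(x,w)=\Big[\prod_{i=1}^k(1+w_i\partial_{A_i})\det\Big](xI).$$
As a polynomial in $x$, this is monic of degree $n$ and real-rooted [14, Theorem 3.3]. Let $-\lambda_A(w)$ be its largest root. Then $\lambda(A):=\lambda_A(\mathbf 1)$ is the smallest root of the mixed characteristic polynomial of $A$. We use three known facts.

- **(P1)** The function $\lambda_A$ is concave, positively homogeneous and nondecreasing in each $w_i$. In particular $\lambda(A)\ge0$ [14, Theorems 1.2 and 3.3].
- **(P2)** If each $A_i$ lies in the convex hull of a set $\mathcal A_i$ of positive semidefinite matrices, there are $A_i'\in\mathcal A_i$ with $\lambda(A')\ge\lambda(A)$ [14, Theorems 2.3 and 3.5].
- **(P3)** $\sum_iA_i\succeq\lambda(A)I$ [14, Theorem 5.2].

We write $(A,Z)$ for the concatenation of two tuples. The following variant of the barrier estimate of [13] is proved in Appendix A.

**Lemma 1.** *If all $A_i$ and $Z_i$ are positive semidefinite with trace at most one, then*
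$$\lambda_{(A,Z)}(\mathbf 1,-\mathbf 1)\ge\lambda_{\min}\Big(\tfrac12\sum_iA_i-2\sum_iZ_i\Big)-2.$$
*In particular, $\lambda(A)\ge\frac12\lambda_{\min}(\sum_iA_i)-2$.*

### 2.2 Stability under relative perturbations

The root $\lambda(A)$ is not monotone in the matrices. For instance, $A_1=\operatorname{diag}(1,\varepsilon)$ and $A_2=\operatorname{diag}(0,1)$ give $\lambda(A)=1-\sqrt\varepsilon+O(\varepsilon)$. The next lemma replaces monotonicity, with constants independent of $n$ and $k$.

**Lemma 2.** *Let $0<\varepsilon\le1/10$, $A_i\succeq0$ and $\operatorname{tr}A_i\le1$. If $(1-\varepsilon)A_i\preceq A_i'\preceq(1+\varepsilon)A_i$ for all $i$, then*
$$1+\lambda(A')\ge(1-7\sqrt\varepsilon)\,(1+\lambda(A)).$$

*Proof.* Put $Z_i=(A_i'-(1-\varepsilon)A_i)/(8\varepsilon)$, so that $0\preceq Z_i\preceq A_i/4$. Put $\theta=\sqrt{8\varepsilon/(1-\varepsilon)}\le3\sqrt\varepsilon<1$. Lemma 1 gives $\lambda_{(A,Z)}(\mathbf 1,-\mathbf 1)\ge-2$. By concavity,
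$$\lambda_{(A,Z)}(\mathbf 1,-\theta\mathbf 1)\ge\lambda_*:=(1-\theta)\lambda(A)-2\theta.$$
By monotonicity in $w$,
$$P_{(A,Z)}(x,(a,b))>0\qquad\text{if }x>-\lambda_*\text{ and }a_i\ge1,\ b_i\ge-\theta\text{ for all }i.\tag{3}$$

We now merge $A_i$ and $Z_i$ by averaging. Let $\gamma=\theta/(1-\theta)$. Let the pairs $(a_i,b_i)$ be independent, each taking the two values
$$(1+2\gamma,\,-\theta)\qquad\text{and}\qquad(1,\,(1+2\gamma)\theta)$$
with equal probability. Then $\mathbb Ea_i=1+\gamma$, $\mathbb Eb_i=\gamma\theta$ and $\mathbb Ea_ib_i=0$. Hence
$$\mathbb E\,(1+a_i\partial_{A_i})(1+b_i\partial_{Z_i})=1+\partial_{A_i''},\qquad A_i''=(1+\gamma)A_i+\gamma\theta Z_i=\frac{A_i'}{(1-\varepsilon)(1-\theta)}.$$
Taking expectations in (3) shows that $P_{A''}(x,\mathbf 1)>0$ for $x>-\lambda_*$. Thus $\lambda(A'')\ge\lambda_*$. By homogeneity,
$$\lambda(A')\ge(1-\varepsilon)(1-\theta)\lambda_*\ge(1-\varepsilon-2\theta)\lambda(A)-2\theta.$$
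The claim follows because $\varepsilon+2\theta\le7\sqrt\varepsilon$. ∎

## 3 The sensor motion scheme

The construction applies to any matrix-valued energy density. This section proves the following result.

**Theorem 3.** *Let $M(t,x)$ be a continuous family of positive semidefinite $n\times n$ matrices with $\int_DM(t,x)\,dx=I$. Assume that $e_y=y^*My$ satisfies (A2) for every $y$. Let $q\ge2$ and $J\ge1$ be integers, and put $r=hq^{-J}$.*

*There is a causal rule that moves at most $CnJ$ sensors at speed at most $CqJ^4\log(2/r)$, and assigns weights $\omega_i(t)\ge0$, such that for all $t$, $y$ and $x$,*
$$\sum_i\omega_i(t)\max_{B(x_i(t),r)}e_y(t,\cdot)\ge\frac{|y|^2}{32},\qquad\sum_{i:\,x_i(t)\in B(x,h)}\omega_i(t)\le Ch^d.\tag{4}$$

Throughout the proof, $\kappa=1/144$ and $r_j=hq^{-j}$.

### 3.1 The energy at different scales

We first recall finite speed of propagation.

**Lemma 3.** *Let $\rho\ge0$ be continuous and satisfy $\partial_t\rho+\operatorname{div}F=0$ with $|F|\le\rho/\kappa$. For every Lipschitz $f$ and all $s,t\ge0$,*
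$$\int f(x)\rho(s,x)\,dx\le\int\Big(\max_{B(x,|t-s|/\kappa)}f\Big)\rho(t,x)\,dx.$$

*Proof.* By time reversal we may assume $t>s$. The Lipschitz function $f_\tau(x)=\max_{B(x,(\tau-s)/\kappa)}f$ satisfies $\partial_\tau f_\tau\ge|\nabla f_\tau|/\kappa$ almost everywhere. Therefore
$$\frac d{d\tau}\int f_\tau\rho=\int(\rho\,\partial_\tau f_\tau+F\cdot\nabla f_\tau)\ge0.\qquad∎$$

Let $\eta_0$ be the uniform probability density on $[-h/2,h/2]^d$. For $1\le j\le J$, define a probability density supported in $B(0,r_j)$ by
$$\eta_j(x)=z_j^{-1}\big(e^{-L|x|/r_j}-e^{-L}\big)_+ .$$
For $L\ge2$, the normalizing constant satisfies $z_j\ge c(r_j/L)^d$. We can therefore fix $L=C\log(2/r)\ge2$ so that $e^{-L}/z_j\le\kappa$ for all $j$. Set
$$G_{J+1}=M+(2\kappa+\kappa^2)I,\qquad G_j=\eta_j*G_{j+1}\quad(0\le j\le J).$$
These matrices satisfy $G_j\succeq2\kappa I$ and $\int G_j\,dx=(1+\kappa)^2I$.

**Lemma 4.** *For $1\le j\le J$ and all $s,t,x$,*
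$$G_j(s,x)\preceq\exp\Big(\frac{L|t-s|}{\kappa r_j}\Big)G_j(t,x).$$

*Proof.* The function $\eta_j+\kappa$ is the sum of $z_j^{-1}\max(e^{-L|x|/r_j},e^{-L})$ and a nonnegative constant. Its logarithm is therefore $(L/r_j)$-Lipschitz. Convolution with probability densities preserves this property, so it also holds for $f=\eta_j*\dots*\eta_J+\kappa$.

Now $y^*G_jy=f*(e_y+\kappa|y|^2)$, and $|F_y|\le(e_y+\kappa|y|^2)/\kappa$. Apply Lemma 3 to $f(x-\cdot)$. ∎

### 3.2 The coarsest scale

A *team* consists of $k=288h^{-d}\le Cn$ sensors. Put $\Gamma=k/n\ge288$. Divide $D$ into cubes $Q$ of side $h$ with centres $x_Q$, and define
$$a_Q(t)=\frac{\Gamma}{(1+\kappa)^2}\int_Q\operatorname{tr}G_1(t,x)\,dx=\frac{\Gamma h^d}{(1+\kappa)^2}\operatorname{tr}G_0(t,x_Q).$$
Then $\sum_Qa_Q=k$ and $a_Q\ge\kappa kh^d=2$.

**Lemma 5.** *There are integers $k_Q(t)$, determined by $M(t,\cdot)$, with $\sum_Qk_Q=k$ and $a_Q/2\le k_Q\le3a_Q/2$, that have the following property. If $|t-s|<\kappa h$, any placement of $k_Q(s)$ points at each $x_Q$ can be changed into a placement of $k_Q(t)$ points by moving each point at most $3\sqrt d\,h$.*

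*Proof.* Order the cubes so that consecutive cubes touch. Divide $(0,k]$, in this order, into half-open intervals of lengths $a_Q$. Let $k_Q$ be the number of integers in the interval of $Q$. Then $|k_Q-a_Q|<1$, which gives the stated bounds.

For a set $S$ of cubes, let $S^+$ consist of all cubes that belong to or touch $S$. Write $k_S$ and $a_S$ for the sums over $S$. An interval $(l-1,l]$ meets at most two of our intervals, and these are consecutive. Hence $k_S\le a_{S^+}$ and $a_S\le k_{S^+}$.

Summing (A2) over an orthonormal basis and convolving shows that $\operatorname{tr}G_1$ satisfies the hypothesis of Lemma 3. Thus $a_S(s)\le a_{S^+}(t)$. Combining these inequalities gives
$$k_S(s)\le a_{S^+}(s)\le a_{S^{++}}(t)\le k_{S^{+++}}(t).$$
Hall's marriage theorem provides the required reassignment. ∎

### 3.3 The targets of one team

Sensor $i$ keeps a number $b_i>0$ and points $x_i^0,\dots,x_i^J$. We call $x_i^0$ its *anchor* and $x_i^J$ its *target*. These data define tuples $A^j(t)$ of matrices of trace at most one:
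$$A_i^j(t)=\frac{G_j(t,x_i^j)}{\operatorname{tr}G_j(t,x_i^j)+b_i}.$$

For $0\le j<J$, a *revision of level $j$* at time $t$ consists of two steps.

1. If $j=0$, place $k_Q(t)$ anchors at each $x_Q$, using Lemma 5 to reassign the previous anchors. Then set $b_i=\operatorname{tr}G_0(t,x_i^0)$.
2. For $l=j,\dots,J-1$ in turn, choose the points $x_i^{l+1}\in x_i^l+\operatorname{supp}\eta_l$ jointly so as to maximize $\lambda(A^{l+1}(t))$.

The maxima exist by compactness, and ties are broken by a fixed rule.

Since $G_l=\eta_l*G_{l+1}$, we have
$$A_i^l(t)=\int\frac{G_{l+1}(t,x)}{\operatorname{tr}G_{l+1}(t,x)+b_i}\;\pi_i(x)\,dx,\qquad\pi_i(x)=\eta_l(x_i^l-x)\,\frac{\operatorname{tr}G_{l+1}(t,x)+b_i}{\operatorname{tr}G_l(t,x_i^l)+b_i},$$
and $\pi_i$ is a probability density. By (P2), each choice in step 2 achieves
$$\lambda(A^{l+1}(t))\ge\lambda(A^l(t)).\tag{5}$$

The target lies within $Cr_j$ of $x_i^j$. A revision of level $j$ therefore moves each target by at most $C_0r_j$, where $C_0$ depends only on $d$.

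Finally, set
$$\varepsilon=\frac1{2500J^2},\qquad\tau_j=\frac{\varepsilon\kappa\,r_{j+1}}L\quad(0\le j<J).$$
Note that $\tau_0<\kappa h$, as Lemma 5 requires.

**Lemma 6.** *Suppose that a team is initialized by a revision of level $0$ at time $0$. Suppose also that, for each $j$, it undergoes a revision of level at most $j$ at least once every $\tau_j$ units of time. Then (4) holds at every time with the targets as positions and $\omega_i=1/(\Gamma b_i)$.*

*Proof.* Fix $t$. Let $s_j\le t$ be the last time at which the points $x_i^{j+1}$ were chosen, and put $s_J=t$. Then $s_0\le s_1\le\dots\le s_J$ and $s_{j+1}-s_j\le\tau_j$. The data $b_i,x_i^0,\dots,x_i^{j+1}$ have not changed since $s_j$.

At time $s_0$,
$$\sum_iA_i^0=\sum_Qk_Q\frac{G_0(x_Q)}{2\operatorname{tr}G_0(x_Q)}\succeq\frac{\Gamma}{4(1+\kappa)^2}\sum_Qh^dG_0(x_Q)=\frac\Gamma4I.$$
Lemma 1 gives $\lambda(A^0(s_0))\ge\Gamma/8-2$.

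By Lemma 4, $G_{j+1}$ changes by a factor within $e^{\pm\varepsilon}$ between $s_j$ and $s_{j+1}$, in the sense of quadratic forms. So $A_i^{j+1}$ changes by a factor within $1\pm3\varepsilon$. Since $7\sqrt{3\varepsilon}\le1/(4J)$, Lemma 2 and (5) give
$$1+\lambda(A^{j+1}(s_{j+1}))\ge\Big(1-\frac1{4J}\Big)\big(1+\lambda(A^j(s_j))\big).$$
Iterating, we obtain $\lambda(A^J(t))\ge\frac34(\Gamma/8-1)-1\ge\Gamma/16$. By (P3),
$$\sum_i\omega_iG_J(t,x_i^J)\succeq\Gamma^{-1}\sum_iA_i^J(t)\succeq\tfrac1{16}I.$$

The sensors anchored at $x_Q$ have total weight
$$\frac{k_Q(s_0)}{\Gamma\operatorname{tr}G_0(s_0,x_Q)}\le\tfrac32h^d.$$
Targets lie within $Ch$ of their anchors, so the second part of (4) follows. We also get $\sum_i\omega_i\le3/2$. Since $G_J\preceq\eta_J*M+3\kappa I$,
$$\sum_i\omega_i(\eta_J*M)(t,x_i^J)\succeq\Big(\frac1{16}-\frac{9\kappa}2\Big)I=\frac1{32}I.$$
This proves the first part of (4), because $\eta_J$ is supported in $B(0,r)$. ∎

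### 3.4 Scheduling the teams

*Proof of Theorem 3.* Use $J+1$ teams, indexed by $p=0,\dots,J$. Initialize them at time $0$, with every sensor at its target. Team $p$ undergoes a revision of level $j$ at the positive times in
$$\tau_j\Big(\frac p{J+1}+\mathbb Z\Big).$$
If several levels are due at once, only the smallest is carried out. Each sensor moves along a shortest path towards its current target, and waits there, with travelling speed
$$\Lambda_0=(J+1)\sum_{j=0}^{J-1}\frac{C_0r_j}{\tau_j}=\frac{C_0J(J+1)qL}{\varepsilon\kappa}\le CqJ^4\log(2/r).$$

Fix $t$. For each $j$, at most one team has a revision of level $j$ scheduled in $(t-\tau_j/(J+1),t]$. There are $J$ levels and $J+1$ teams, so some team has no such revision at any level. For this team and every $s\le t$, the number of revisions of level $j$ scheduled in $[s,t]$ is at most $(J+1)(t-s)/\tau_j$. The jumps of each of its targets during $[s,t]$ therefore have total length at most $\Lambda_0(t-s)$.

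Suppose that a sensor of this team is away from its target at time $t$. Let $s$ be the start of its current uninterrupted journey. Its distance to the target was zero just before $s$. Since then, jumps have added at most $\Lambda_0(t-s)$ and its own motion has removed $\Lambda_0(t-s)$. This is a contradiction.

So the whole team is at its targets. Give it the weights of Lemma 6, and give all other sensors weight zero. ∎

## 4 Error and stability analysis

*Proof of Theorem 1(a).* Define $M$ by $y^*My=e_y$. The space $H_n(t)$ determines $M(t,\cdot)$ up to a unitary conjugation, which does not affect the scheme. The rule of Theorem 3 is thus a causal strategy.

Let $C_1$ be a large constant. Take
$$q=\min\{\lfloor\Lambda^{1/6}\rfloor,\lceil C_1K^2\rceil\},$$
and let $J$ be the least integer with $q^J\ge C_1K^2$. Then $J\le C(1+\log K/\log\Lambda)$, which gives the required number of sensors. Also $q^J\le CK^4$, so both $J$ and $\log(2/r)$ are at most $C\log N$. The speed is at most $C\Lambda^{1/6}\log^5N$, which is at most $\Lambda$ by hypothesis.

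Since $N\ge Cn$, we have $2\sigma\le h$. Moreover $(h/\sigma)^d\le K$. The second part of (4) therefore gives, for all $u\in H$,
$$\sum_i\omega_i\,\sigma^{-d}\|u\|^2_{L^2(B(x_i,2\sigma))}\le CK\|u\|^2,\qquad\sum_i\omega_i|\ell_{x_i}(u)|^2\le CK\|u\|^2.\tag{6}$$

Our choice of $J$ gives $r/\sigma\le Kq^{-J}\le1/(C_1K)$. As $g$ is Lipschitz, every $x\in B(x_i,r)$ satisfies
$$|\ell_x(u)-\ell_{x_i}(u)|^2\le C(r/\sigma)^2\sigma^{-d}\|u\|^2_{L^2(B(x_i,2\sigma))}.$$
For $u\in H_n(t)$, we combine this with (A1), (4) and (6):
$$\frac{\|u\|^2}{128}\le2\sum_i\omega_i|\ell_{x_i}(u)|^2+\frac C{C_1^2}\|u\|^2.$$
For $C_1$ large enough, it follows that
$$\sum_i\omega_i|\ell_{x_i}(u)|^2\ge\frac{\|u\|^2}{512}\qquad\text{for all }u\in H_n(t).\tag{7}$$

Finally, $\ell_{x_i}(u)=\ell_{x_i}(P_Wu)$. Applying (6) to $P_Wu$ gives $\|u\|^2\le CK\|P_Wu\|^2$, which is (1). ∎

*Proof of Theorem 2(a).* Let $V(t)$ be the evolution of an orthonormal basis under (2). Let $y^*M(t,x)y$ be the mean of $|V(t)y|^2$ over $B(x,\sigma/2)$. The local conservation law for (2) shows that Theorem 3 applies. With $q$ and $J$ as above, $r\le\sigma/2$. Hence (4) gives, for $u\in H_n(t)$,
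$$\frac{\|u\|^2}{32}\le C\sigma^{-d}\sum_i\omega_i\|u\|^2_{L^2(B(x_i,\sigma))}\le CK\|P_Wu\|^2.\qquad∎$$

Estimate (7) also gives a reconstruction whose error constants do not grow with time.

**Corollary.** *In the setting of Theorem 1(a), let the sensors read $\zeta_i=\ell_{x_i(t)}(u^\dagger(t))+\epsilon_i$, where $u^\dagger(t)\in H$ is arbitrary. Let $u^*(t)$ minimize $\sum_i\omega_i|\zeta_i-\ell_{x_i}(v)|^2$ over the symplectic space $H_n(t)$. Then, for all $t\ge0$,*
$$\|u^\dagger(t)-u^*(t)\|\le C\inf_{v\in H_n(t)}\min\Big\{\sqrt K\,\|u^\dagger(t)-v\|,\ \|u^\dagger(t)-v\|_{L^\infty}\Big\}+C\max_i|\epsilon_i|.$$

*Proof.* Least squares is an orthogonal projection in the weighted norm. By (7), every $v\in H_n(t)$ therefore satisfies
$$\|u^*-v\|^2\le512\sum_i\omega_i|\ell_{x_i}(u^\dagger-v)+\epsilon_i|^2.$$
Bound the right side using $\sum_i\omega_i\le3/2$ and either (6) or $|\ell_x(u)|\le\|u\|_{L^\infty}$. The triangle inequality finishes the proof. ∎

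Because the strategy is deterministic and causal, the spaces may depend on earlier measurements, as they do in [1]. For as long as the resulting curve is admissible, the factor $\beta^{-1}$ in the error bound of [1, Theorem 3] is at most $C\sqrt K$.

## 5 Lower bounds

For both kinds of sensors,
$$\|P_Wu\|^2\le\int_{\bigcup_iB(x_i,\sigma)}|u|^2.\tag{8}$$
All functions below take values in the first component of $\mathbb C^\nu$. We write $\xi$ for the first coordinate of $x$.

### 5.1 Sensors that know the future

No continuous path can avoid both a stationary grating and a travelling one. We superpose such pairs of gratings at $k$ scales, so that each scale blinds one sensor. The difficulty is to keep the flux small.

**Lemma 7.** *Let $k,\Lambda'\ge1$ be integers. Put $p=14k$, $q=16p\Lambda'$ and $\varrho=q^{-k}$. There is a function $U(t,x)\ge0$ on $\mathbb R_+\times\mathbb R^d$ with the following properties.*

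1. *$U$ is smooth in $t$ and vanishes outside $[0,1)^d$. Within this cube, it is constant in $x$ on each slab $l\varrho\le\xi<(l+1)\varrho$, $l\in\mathbb Z$.*
2. *$U^2\le2$, $\int U^2dx=1$ and $|\partial_tU|\le C/\varrho$.*
3. *$\partial_tU^2+\operatorname{div}F=0$, where $F$ is supported in $[0,1]^d$ and $|F|\le Ck^2$.*
4. *For any $k$ paths of speed at most $\Lambda'$, there is a time $t\le1/(8\Lambda')$ at which $U(t,\cdot)$ vanishes within distance $\varrho/4$ of each of the $k$ positions.*

*Proof.* Let $a:\mathbb R\to[0,1]$ be smooth and $p$-periodic, with $|a'|\le2$. Choose it to vanish on $[-2,2]$ and to equal one at distance at least $3$ from $p\mathbb Z$. Set
$$f(t,\xi)=z(t)^{-1}a(t-\lfloor\xi\rfloor)\,\mathbf 1_{\{\lfloor\xi\rfloor\notin p\mathbb Z\}},$$
where $z(t)>0$ makes the mean of $f(t,\cdot)^2$ over a period equal to one. The numerator differs from one on at most seven unit cells per period. Hence $z^2\ge1-1/(2k)$ and $|\partial_tf|\le C$. Define
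$$f_j(t,\xi)=f(q^jt,q^j\xi),\qquad U=\mathbf 1_{[0,1)^d}\prod_{j=1}^kf_j.$$

Any product of distinct $f_j^2$ is at most $(1-1/(2k))^{-k}\le2$. Since $p$ divides $q$, the factors $f_i$ with $i<j$ are constant on each period $pq^{-j}[l,l+1)$ of $f_j$. For the same reason, $\prod_{i>j}f_i^2$ has mean one on each cell $q^{-j}[l,l+1)$. Properties 1 and 2 follow.

These two observations also show that $\partial_t(f_j^2)\prod_{i\ne j}f_i^2$ has integral zero on each such period. This function is bounded by $Cq^j$. Its primitive in $\xi$ is therefore bounded by $Cp$ and vanishes at $\xi=0$ and $\xi=1$. Summing over $j$ gives property 3, with $F$ parallel to the first axis.

For property 4, note that $f(t,\xi)=0$ whenever
$$\xi\in[0,1)+p\mathbb Z\qquad\text{or}\qquad\xi-t\in[-1,1]+p\mathbb Z.$$
Let $\xi(t)$ be $\Lambda'$-Lipschitz. Over a time interval of length $2p$, one of $\xi(t)$ and $\xi(t)-t$ changes by at least $p$. So at some time in the interval, either $\xi(t)\in\frac12+p\mathbb Z$ or $\xi(t)-t\in p\mathbb Z$. Throughout an adjacent subinterval of length $1/(8\Lambda')=2p/q$, the function $f(t,\cdot)$ vanishes within distance $1/4$ of $\xi(t)$.

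Start with $I_0=[0,2p/q]$, and apply this observation to $f_j$ and the $j$-th path for $j=1,\dots,k$. We obtain nested intervals $I_j\subset I_{j-1}$ of length $2pq^{-j-1}$, during which $f_j$ vanishes within $q^{-j}/4$ of that path. Any $t\in I_k$ has the required property. ∎

*Proof of Theorem 1(b).* Select $n$ of the cubes of side $h$, and identify each with $[-4,5)^d$ by translation and dilation. We call these cubes *blocks*. In block coordinates the sensor width is
$$s=9\sigma/h\le18K^{-1/d},$$
which is small because $N\ge Cn$.

The indicator functions of $[-2,3]^d$ in the $n$ blocks span a static admissible space. Each sensor meets at most one of their supports, so $m_{\rm off}\ge n$. It remains to prove $m_{\rm off}>nk$ when
$$k:=\Big\lfloor\frac{c_1\log K}{\log(\alpha^{-1}\Lambda\log K)}\Big\rfloor\ge1.$$

Set $\delta=c_2\alpha/k$, $T=C_2k^2/\delta$ and $\Lambda'=\lceil\Lambda T\rceil$, with $c_2$ small and $C_2$ large. Let $U$, $F$, $q$ and $\varrho$ be as in Lemma 7. We have $q\le Ck^4\Lambda/\alpha$. Choosing $c_1$ small, after $c_2$ and $C_2$, therefore ensures
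$$s\le\varrho^{2d+1}.\tag{9}$$
In particular, $s/\varrho\le\delta$ and $2s\le\varrho/4$.

*The function in one block.* Define
$$v_0=\big(U^2+\delta\mathbf 1_{[-2,3]^d}\big)^{1/2},\qquad v=v_0+i\gamma(t)\mathbf 1_{[0,1]^d},\qquad\gamma^2=\frac{\delta+\|v_0\|^2-\|g_s*v_0\|^2}{\|g_s*\mathbf 1_{[0,1]^d}\|^2}.$$
The imaginary part is chosen so that $\|g_s*v\|^2=\|v_0\|^2+\delta$ is constant in time.

The functions $g_s*v_0$ and $v_0$ agree outside a fixed set of measure at most $Cs/\varrho$. Both are bounded by $2$, and their time derivatives are bounded by $C/\varrho$. Together with Young's inequality and (9), this gives $\delta\le\gamma^2\le C\delta$ and
$$\big\|\partial_t\big((g_s*v_0)^2-v_0^2\big)\big\|_{L^{2d}}\le C\varrho^{-1}(s/\varrho)^{1/(2d)}\le C.$$
Hence also $|(\gamma^2)'|\le C$.

Consequently, $R=\partial_t(|g_s*v|^2-v_0^2)$ satisfies $\|R\|_{L^{2d}}\le C$. It has mean zero and is supported in $\Omega=[-1,2]^d$. Bogovskiĭ's theorem [16, Section III.3] provides a bounded linear right inverse of the divergence, from the mean-zero functions in $L^{2d}(\Omega)$ to $W_0^{1,2d}(\Omega)^d\subset L^\infty$. Thus $R=\operatorname{div}F'$, with $F'$ supported in $\Omega$ and $|F'|\le C$.

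On $\Omega$ we have $|g_s*v|^2\ge\delta$. For $C_2$ large, it follows that
$$\partial_t|g_s*v|^2+\operatorname{div}(F-F')=0,\qquad|F-F'|\le T\,|g_s*v|^2.$$

*The curve.* Put a copy of $v$ in each block, run it in the block time $9t/(hT)$, and let $H_n(t)$ be the span of the copies. Their smoothed supports are disjoint. After normalization, (A2) holds, even without the term $|y|^2$. Assumption (A1) holds because $\|v\|^2\le\|v_0\|^2+C\delta$ and $\|v_0\|\ge1$.

*Failure of (1).* Suppose $m\le nk$. Some block contains at most $k$ sensors at time zero. In block coordinates all sensors have speed at most $\Lambda'$, so they move at most $1/8$ up to time $1/(8\Lambda')$. Sensors starting outside the block cannot see $v$ during this time.

At the time given by Lemma 7, $|v|^2\le C\delta$ on the balls of the other sensors. By (8),
$$\beta^2\le Ck\delta s^d\le Cc_2\,\alpha\,n/N.$$
This contradicts (1) for $c_2$ small. ∎

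*Proof of Theorem 2(b).* Keep the same parameters. Let $\phi_s\ge0$ be a smooth mollifier supported in $B(0,s)$. Put $\rho=\phi_s*v_0^2$, and let $b=(\phi_s*F)/\rho$ on $\Omega$ and $b=0$ elsewhere. The field $b$ is smooth and $|b|\le T$. The function $u=\sqrt\rho$ solves
$$\partial_tu+b\cdot\nabla u+\tfrac12(\operatorname{div}b)u=0.\tag{10}$$
After rescaling, the copies of $u$ in all blocks solve a single system (2). At the time given by Lemma 7, $\rho\le\delta$ on the sensor balls, because $2s\le\varrho/4$. We conclude by (8) as before. The bound $m_{\rm off}\ge n$ is unchanged. ∎

### 5.2 Causal strategies at bounded speed

Against a causal strategy, the flow can spread the energy away from the sensors at each scale in turn.

*Proof of Theorems 1(c) and 2(c).* Fix a causal strategy with $m$ sensors that achieves (1). We construct a density $\rho(t,\xi)$ solving
$$\partial_t\rho+\partial_\xi(b\rho)=0,\qquad\rho(0,\cdot)=1,$$
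and take $H_1(t)=\operatorname{span}\{u(t)\}$ with $u=\sqrt\rho$. This function solves (10).

*The flow.* Let $J=\lfloor c_3\log N\rfloor$, with $c_3$ small, and put $r_j=2^{-j-3}$. For $N$ large, $\sigma\le r_J/8$. Fix a smooth $f$ supported in $[-2,2]$, with $|f|\le2$ and $f(z)=z$ on $[-1,1]$. Put $E=\|f'\|_\infty\ge1$.

There are $J$ stages, and stage $j$ lasts $r_j/(16\Lambda)$. At its start, let $\xi_i$ be the first coordinates of the sensors, and let $n_i=\#\{l:|\xi_l-\xi_i|\le4r_j\}$. During the stage, use the velocity
$$b_j(\xi)=\frac14\sum_i\frac1{n_i}f\Big(\frac{\xi-\xi_i}{r_j}\Big).$$
After the last stage, set $b=0$. Causality makes this inductive definition legitimate: the positions at the start of a stage are those produced by the curve frozen at that time.

The sensors contributing at a given $\xi$ are within $4r_j$ of each other, so their weights $1/n_i$ sum to at most one. Hence $|b_j|\le1/2$, $|4r_jb_j'|\le E$ and $|b_j''|\le Cr_j^{-2}$, with analogous bounds for higher derivatives. The curve thus belongs to the class of Theorem 2.

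*Admissibility.* Integration along characteristics bounds $u$, $1/u$, $\partial_\xi u$, $\partial_tu$ and $\partial_t\partial_\xi u$ by $C^J$. The difference
$$\frac{(g_\sigma*u)^2}{\|g_\sigma*u\|^2}-\rho$$
and its time derivative are therefore bounded by $C^J\sigma$. This is as small as we wish when $c_3$ is small and $N$ is large. The difference has mean zero. Subtracting a primitive of its time derivative from $b\rho$ gives a flux satisfying (A2), and (A1) also holds. The same argument applies to each frozen curve.

*Dilution.* Let $\xi^*$ be the final first coordinate of one sensor. Let $\mu(r)\ge1$ count the sensors whose final first coordinate is within $r$ of $\xi^*$. Put $\theta=1/(4E)$, and call stage $j$ *good* if
$$\mu(8r_j)\le(1+\theta)\mu(r_j/2).$$
The product of the ratios $\mu(8r_j)/\mu(r_j/2)$ telescopes and is at most $m^4$. All but $C\log m$ stages are therefore good.

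Let $X(t)$ be a characteristic ending within $\sigma$ of $\xi^*$. From the start of stage $j$ to the end of the last stage, both $X$ and the sensors move at most $r_j/8$. During a good stage, the contributions to $4r_jb_j'(X(t))$ are of two kinds.

- The $\mu(r_j/2)$ sensors ending within $r_j/2$ of $\xi^*$ have $|X-\xi_i|\le7r_j/8$ and $n_i\le\mu(8r_j)$. Together they contribute at least $1/(1+\theta)$.
- Every other contributing sensor ends within $8r_j$ of $\xi^*$. It starts the stage within $4r_j$ of all sensors of the first kind, so $n_i\ge\mu(r_j/2)$. There are at most $\theta\mu(r_j/2)$ such sensors, and together they contribute at least $-E\theta$.

Thus $4r_jb_j'(X)\ge1/2$ in good stages, while $4r_jb_j'(X)\ge-E$ in all stages. Since $\frac d{dt}\log\rho(t,X)=-b_j'(X)$, at the final time we have
$$\log\rho\le\frac{C\log m-cJ}{\Lambda}$$
on every sensor ball. Now (1) and (8) give $\alpha\le Cm^CN^{-c/\Lambda}$. This proves the claim after adjusting the constants. ∎

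## 6 Conclusions

For resolved spaces of unit speed on the torus, and sensor speeds $\Lambda\ge C\log^6N$, stability at all times costs a factor of order $1+\log(N/n)/\log\Lambda$ over the static number of sensors. A deterministic causal strategy attains this cost. At bounded speed, no such strategy attains it in general.

The exact number of sensors for $2\le\Lambda<C\log^6N$ remains undetermined. Our revisions require a global maximization, and it is natural to ask whether algorithmic Kadison–Singer methods such as [17] can replace it. Applying the result quantitatively to nonlinear equations also requires an estimate of the speed of their dynamical low-rank spaces, which we have not addressed.

## Appendix A. Proof of Lemma 1

A real polynomial $f$ is *stable* if it has no zero whose coordinates all lie in the open upper half-plane. A real point $\zeta$ is *above the roots* of $f$ if $f>0$ at every point that is coordinatewise at least $\zeta$. Put $\Phi_f^i=\partial_if/f$. We use the following standard facts; see [13, Sections 3 and 5].

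- If $B$ is Hermitian and all $B_i\succeq0$, then $\det(B+\sum_iz_iB_i)$ is stable or zero.
- The operators $1\pm\partial_j$ preserve stability. Fixing variables at real values gives a stable polynomial or zero.
- Above the roots of a stable $f$, each $\Phi_f^i$ is nonnegative, and is nonincreasing and convex in each coordinate.

Call a pair $(f,\zeta)$ *safe* if $f$ is stable, $\zeta$ is above its roots, and $\Phi_f^i(\zeta)\le1/2$ for all $i$. Let $\mathbf e_j$ be the coordinate vectors. We claim that if $(f,\zeta)$ is safe, then so are
$$(f-\partial_jf,\ \zeta+2\mathbf e_j)\qquad\text{and}\qquad(f+\partial_jf,\ \zeta-\tfrac12\mathbf e_j).$$
Both cases use the identity
$$\Phi^i_{f\pm\partial_jf}=\Phi_f^i\pm\frac{\partial_j\Phi_f^i}{1\pm\Phi_f^j}.$$

For the first pair, $f-\partial_jf=f(1-\Phi_f^j)$ is positive above $\zeta$. At $\zeta'=\zeta+2\mathbf e_j$, convexity gives
$$\Phi^i_{f-\partial_jf}(\zeta')\le\Phi_f^i(\zeta')-2\,\partial_j\Phi_f^i(\zeta')\le\Phi_f^i(\zeta).$$

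For the second pair, let $z\ge\zeta$. The roots $s_l$ of $s\mapsto f(z+s\mathbf e_j)$ are real and negative, and $\sum_l|s_l|^{-1}=\Phi_f^j(z)\le1/2$. They are therefore at most $-2$. It follows that $\zeta'=\zeta-\frac12\mathbf e_j$ is above the roots of $f$ and that $\Phi_f^j(\zeta')\le2/3$. So $f+\partial_jf=f(1+\Phi_f^j)$ is positive above $\zeta'$. Since $\partial_j\Phi_f^i\le0$, convexity gives
$$\Phi^i_{f+\partial_jf}(\zeta')\le\Phi_f^i(\zeta')+\tfrac12\,\partial_j\Phi_f^i(\zeta')\le\Phi_f^i(\zeta).$$
This proves the claim.

Now take any $x\ge2-\lambda_{\min}(\frac12\sum_iA_i-2\sum_iZ_i)$, and set
$$f(z,z')=\det\Big(xI+\sum_iz_iA_i+\sum_iz_i'Z_i\Big),\qquad\zeta=(\tfrac12\mathbf 1,\,-2\cdot\mathbf 1).$$
At $\zeta$ the matrix inside the determinant is at least $2I$. Since all traces are at most one, $(f,\zeta)$ is safe.

Apply $1+\partial_{z_i}$ and $1-\partial_{z_i'}$ for every $i$. The claim moves $\zeta$ to the origin, where the resulting polynomial has the value $P_{(A,Z)}(x,(\mathbf 1,-\mathbf 1))$. This value is therefore positive for every such $x$, which proves the lemma. ∎
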